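# Pool Your Profiles: QoS Regret of Multiplayer Bandits in Terms of the Fraction of Good Action Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents, each with $K$ actions, repeatedly plays a game with unknown stochastic rewards in $[0,1]$. Every agent observes only its own reward and talks to its neighbors on a fixed connected graph of diameter $d$. Agent $n$ requires an average reward of $\lambda_n$, and its accumulated shortfall is its quality of service (QoS) regret. Suppose that, for every weighting of the agents, a fraction $\rho$ of the $K^N$ action profiles exceeds the weighted requirement by $\delta$. Under a stronger assumption, Bistritz and Bambos bound the time-averaged QoS regret by a quantity of order at least $1/(\rho^2\delta^3)+d/\delta^2$. We give a distributed algorithm that, given $\rho$ and $\delta$, bounds the expected *all-time maximum* of the average agent's QoS regret by

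$$O\left(\frac{M+d\log (2M)}{\delta}\right),\qquad M=\min\left\{K^N,\frac N\rho,\frac1{\rho\delta^2}\right\}.$$

Almost surely, all QoS regrets are zero from some turn on. For $\rho$ and $\delta$ below an absolute constant, and reward noise that may be correlated across agents, we prove that even a centralized algorithm suffers $\Omega(M/\delta)$. This determines the minimax rate whenever the diameter term does not dominate. We also bound the QoS regret of the worst agent, and show that not knowing $\rho$ and $\delta$ costs at most a logarithmic factor.

## 1 Introduction

Agents that share a channel or a workspace often cannot all be satisfied by one action profile, but can be satisfied on average by alternating between profiles. Bistritz and Bambos [1] called the set of attainable requirements the dynamic capacity region, and showed how to achieve its interior using bandit feedback and local communication.

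The obstacle to scalability is that there are $K^N$ profiles. The algorithm of [1] therefore searches a random subset of them, and its guarantee [1, Theorem 2] depends on the fraction $\rho$ of nearly optimal profiles and on the margin $\delta$ to the boundary of the region. For every admissible tuning, that guarantee is of order at least $1/(\rho^2\delta^3)+d/\delta^2$ (Section 6.1). Since $\rho$ can be exponentially small in $N$, paying for it twice is expensive.

We ask how much QoS regret is really necessary when a fraction $\rho$ of the profiles is good. We call a profile good for a weighting of the agents if it beats the weighted requirement by $\delta$. It need not be nearly optimal. Our results, all for a fixed connected graph, are as follows.

- **Upper bound (Theorem 1).** Given $\rho$ and $\delta$, the average agent's QoS regret is $O(\min\{N,\delta^{-2}\}/(\rho\delta))$, plus a diameter term. The bound covers all turns at once, has an exponential tail, and needs $O(1)$ numbers per agent per turn. For the worst agent, $\delta^{-2}$ becomes $\delta^{-2}\log N$.
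- **Lower bound (Theorem 2).** For small $\rho$ and $\delta$, the factor $\min\{N,\delta^{-2}\}$ is necessary, up to the cost $K^N/\delta$ of trying every profile. The bound for the average agent uses correlated noise, and the bound for the worst agent does not.
- **No tuning (Theorem 3).** Without knowing $\rho$ and $\delta$, the bounds on the expected all-time maximum hold up to a logarithmic factor.

The rate has a simple reading. Finding one good profile costs $1/(\rho\delta)$. One is not enough, because a profile that is good on average can starve individual agents. The team must find and mix about $\min\{N,\delta^{-2}\}$ of them. Thus the exponent of $1/\delta$ is one for small teams and three for large teams.

### 1.1 Related work

The model, the queueing view of QoS regret, and the use of random subsets of profiles in epochs come from [1]. Liu and Fang [2] obtain $O(1)$ QoS regret without explicit communication when players are matched to arms, a structure we do not assume. For queues, Freund, Lykouris and Weng [3] quantify the transient cost of learning, and Huang, Golubchik and Huang [4] feed queue-weighted rewards to an adversarial bandit algorithm, as we do. Reducing a vector target to scalar problems goes back to Blackwell [5], and was developed for bandits by Agrawal and Devanur [6]. In [3, 4, 6] the bounds depend on the number of arms or servers.

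With scalar rewards, subsampling replaces the number of arms by the inverse fraction of optimal arms [7, 8, 9]. In particular, de Heide et al. [8] determine the regret $\log T/(\rho\delta)$ up to a factor $\log(1/\delta)$, where $\delta$ is their gap. A single good arm suffices in these problems. We are not aware of an earlier matching upper and lower bound for a vector target that requires mixing many sampled arms.

Our assumption is a one-sided form of Tukey depth. Hayakawa, Lyons and Oberhauser [10] show that $O(N/\rho)$ samples capture a point of depth $\rho$ in their convex hull. One case of Lemma 2 is a one-sided version of this, which we prove by the leave-one-out argument of Calafiore and Campi [11]. Another case is Maurey's sampling argument. Our bandit subroutine combines the regularizer of Zimmert and Seldin [12] with implicit exploration as analyzed by Neu [13]. The lower bound combines the change of measure of Auer et al. [14] with a random matrix that has no good sparse mixture, in the spirit of Klein and Young [15].

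## 2 Problem Formulation

There are $N\ge2$ agents with $K\ge2$ actions each. At turn $t$ they play a profile $\boldsymbol a(t)$. The reward vector $\boldsymbol r(t)\in[0,1]^N$ is then drawn, independently of the past, from an unknown distribution that depends only on $\boldsymbol a(t)$ and has mean $\boldsymbol\mu(\boldsymbol a(t))$. Its coordinates may be dependent. For a distribution $p$ over profiles, let $\boldsymbol\mu(p)=\sum_{\boldsymbol a}p(\boldsymbol a)\boldsymbol\mu(\boldsymbol a)$. We write $\Delta^k$ for the probability simplex in $\mathbb R^k$.

Agent $n$ knows $N$, $K$, $d$, its index and its requirement $\lambda_n\in[0,1]$. It observes only its own actions and rewards. At the end of each turn it can exchange real numbers with its neighbors in a fixed, connected, undirected graph of diameter $d$. There is no shared randomness.

**Definition 1.** The deficit of agent $n$ is $Z_n(t)=\lambda_nt-\sum_{\tau\le t}r_n(\tau)$, and its QoS regret is $R_n(t)=\max\{0,Z_n(t)\}$. We write

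$$\mathcal R_{\rm avg}=\mathbb E\Big\{\sup_t\frac1N\sum_nR_n(t)\Big\},\qquad \mathcal R_{\max}=\mathbb E\Big\{\sup_t\max_nR_n(t)\Big\}.$$

**Definition 2.** Let $\rho,\delta\in(0,1]$. The vector $\boldsymbol\lambda$ is *$(\rho,\delta)$-deep* if, for every $\boldsymbol\alpha\in\Delta^N$, at least $\rho K^N$ profiles satisfy $\langle\boldsymbol\alpha,\boldsymbol\mu(\boldsymbol a)-\boldsymbol\lambda\rangle\ge\delta$.

The capacity margin is $\delta_0=\max_p\min_n(\mu_n(p)-\lambda_n)$. By the minimax theorem, $\boldsymbol\lambda$ is $(K^{-N},\delta_0)$-deep whenever $\delta_0>0$. So Definition 2 excludes no interior point of the capacity region.

## 3 Algorithm and Main Results

The agents work in epochs. In each epoch they draw a pool of $M$ profiles, and agent 1, the leader, runs a bandit algorithm over the indices of the pool. Its payoff is a weighted average of the rewards, in which agents with large deficits weigh more. An alarm ends an epoch that goes badly.

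### 3.1 Communication

The first $D=2d$ turns are played arbitrarily, while a message flooded from the leader builds a breadth-first tree.

Afterwards, each agent produces a *report* of three numbers at every turn $t$. An agent at depth $l\geq1$ adds its children's sums for turn $t$ to its own report, and sends the result to its parent at the end of turn $t+d-l$. The leader thus has the totals by the end of turn $t+d-1$.

The *instruction* for turn $t$ consists of a pool index and a flag that marks a new epoch. It leaves the leader at the end of turn $t-d$ and reaches everyone before turn $t$. Hence it can depend on the reports of all turns up to $t-D$.

### 3.2 The algorithm

The inputs are a margin $\delta$, a number $h\in[1,N]$, an integer $M$ with $\max\{4,h\}\le M\le K^N$, and positive weights $\boldsymbol b\in\Delta^N$. Agent $n$ needs only its own $b_n$. Set

$$W=M+D\ln M,\quad L=D\left\lceil\frac{2^{20}W}{D\delta^2}\right\rceil,\quad \Lambda=\frac{\delta L}{16},\quad\theta=\frac h{4\Lambda},\quad\theta_s=\frac{2\theta L}{L+s},\tag{1}$$

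$$\zeta=\frac1{\sqrt{ML}},\qquad\varphi(x)=-4\sqrt{Lx}+\sqrt{\frac{LD}{\ln M}}\;x\ln x,\qquad H(q)=\sum_{i=1}^M\varphi(q(i)).$$

An epoch has at most $L$ steps, grouped into frames of $D$ steps. Since $D\le W$ and $h\le W$,

$$2^{16}\,W/\delta\le\Lambda\le2^{17}\,W/\delta,\qquad 2D\le\Lambda,\qquad\theta L=4h/\delta\le\Lambda/2.\tag{2}$$

We have not optimized the constants.

> **Algorithm 1** (one epoch, starting after turn $T$)
>
> 1. **Pool.** If $M<K^N$, each agent $n$ privately draws independent uniform actions $a_n^1,\dots,a_n^M$. If $M=K^N$, the profiles $\boldsymbol a^1,\dots,\boldsymbol a^M$ are all the profiles in lexicographic order.
> 2. **Weights.** For $s\ge0$, agent $n$ computes $\omega_n(s)=b_n\exp\big(\theta Z_n(T)+\theta_s(Z_n(T+s)-Z_n(T))\big)$. Let $\Omega(s)=\sum_n\omega_n(s)$.
> 3. **For frames $j=1,\dots,L/D$**, the leader sets
> $$q_j=\arg\min_{q\in\Delta^M}\big\{H(q)+\langle q,\hat c_{j-2}+\hat c_{j-4}+\cdots\rangle\big\},$$
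> where $\hat c_j=0$ for $j\le0$. For each step $s$ of frame $j$:
>    - The leader draws $I_s\sim q_j$ independently. At turn $T+s$, agent $n$ plays $a_n^{I_s}$.
>    - Agent $n$ reports $\omega_n(s-1)$, $\ \omega_n(s-1)r_n(T+s)$ and $\omega_n(s)$.
>    - When the totals arrive, the leader computes
> $$\ell_s=1-\frac{\sum_n\omega_n(s-1)r_n(T+s)}{\Omega(s-1)},\quad\hat\ell_s(i)=\frac{\ell_s1_{\{I_s=i\}}}{q_j(i)+\zeta},\quad F_s=\frac1{\theta_s}\ln\frac{\Omega(s)}{\Omega(0)}.$$
> The vector $\hat c_j$ is the sum of $\hat\ell_s$ over frame $j$.
> 4. **Alarm.** If $F_s>\Lambda$ at a step of frame $j$, the epoch ends after frame $j+1$ at the latest. Without an alarm it ends after step $L$.

Steps 3 and 4 use only data that is at least $D$ turns old, so Section 3.1 implements them.

### 3.3 Main results

Define

$$M_h(\rho,\delta)=\min\left\{K^N,\left\lceil\frac{16}\rho\min\Big\{N,\frac h{\delta^2}\Big\}\right\rceil\right\},\qquad B_h(\rho,\delta)=\frac{M_h+d\ln M_h}\delta .$$

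Note that $M_h\ge\max\{4,h\}$.

**Theorem 1.** *Let $\boldsymbol\lambda$ be $(\rho,\delta)$-deep. Let the agents run Algorithm 1 with margin $\delta$ and $M_h(\rho,\delta)\le M\le K^N$. There is a random variable $Y\ge0$ with $\mathbb P(Y>x)\le e^{-x}$ for all $x\ge0$ such that, almost surely, for all $t$ and $n$,*

$$\sum_{m}b_mR_m(t)\le\Lambda(6+4Y),\qquad R_n(t)\le\Lambda\Big(3+4Y+\frac4h\ln\frac1{b_n}\Big).\tag{3}$$

*Moreover,*

$$\mathbb P\big(R_n(t')>0\text{ for some }t'\ge t\big)\le3\,b_n^{-1/h}e^{-t/(13L)}.\tag{4}$$

*In particular, with $b_n=1/N$ and $M=M_h$, the choice $h=1$ gives $\mathcal R_{\rm avg}=O(B_1)$, and the choice $h=1+\ln N$ gives $\mathcal R_{\max}=O(B_{1+\ln N})$. The implied constants are absolute.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N,K\ge2$, $\ 0<\delta\le c$, $\ K^{-N}\le\rho\le c$ and $\boldsymbol\lambda=(\frac12,\dots,\frac12)$. Fix any algorithm, which may be centralized and may know $\rho$ and $\delta$.*

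*(a) There are a game in which $\boldsymbol\lambda$ is $(\rho,\delta)$-deep and a turn $t$ such that*

$$\frac1N\sum_n\mathbb E\{R_n(t)\}\ge\frac c\delta\min\Big\{K^N,\frac N\rho,\frac1{\rho\delta^2}\Big\}.$$

*(b) There are a game in which $\boldsymbol\lambda$ is $(\rho,\delta)$-deep and a turn $t$ such that*

$$\mathbb E\{\max_nR_n(t)\}\ge\frac c\delta\min\Big\{K^N,\frac N\rho,\frac{\ln(2+N\delta^2)}{\rho\delta^2}\Big\}.$$

*In (a), several agents receive the same random reward. In (b), only one agent has random rewards.*

## 4 Regret Analysis

Our Lyapunov function is the soft maximum

$$\Psi(\boldsymbol z)=\frac1\theta\ln\sum_nb_ne^{\theta z_n}.$$

Fix an epoch that starts after turn $T$, and condition on the history up to $T$. In Lemmas 1–3 we ignore the alarm and let the epoch run for all $L$ steps. The actual epoch is an initial segment of this run. Put

$$\kappa=2\theta L=\frac{8h}\delta,\qquad\pi_n=\frac{\omega_n(0)}{\Omega(0)},\qquad f(\boldsymbol y)=\frac1\kappa\ln\sum_n\pi_ne^{\kappa y_n},\qquad w_n(s)=\frac{\omega_n(s)}{\Omega(s)}.$$

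For $u\in\Delta^M$, let $\boldsymbol\mu(u)=\sum_iu(i)\boldsymbol\mu(\boldsymbol a^i)$ and

$$\bar\ell_s(i)=1-\langle\boldsymbol w(s-1),\boldsymbol\mu(\boldsymbol a^i)\rangle,\qquad{\rm Reg}_s(u)=\sum_{k=1}^s\big(\ell_k-\langle u,\bar\ell_k\rangle\big).$$

The first lemma bounds the drift through a single mixture $u$. The decreasing rate $\theta_s$ is what allows $u$ to be judged by the soft maximum $f$ alone. Thus $u$ may fail some agents, and the pool need not grow with $N$.

**Lemma 1.** *For every $u\in\Delta^M$ and $0\le s\le L$,*

$$\Psi(\boldsymbol Z(T+s))-\Psi(\boldsymbol Z(T))\le F_s\le s\big(f(\boldsymbol\lambda-\boldsymbol\mu(u))+\theta\big)+{\rm Reg}_s(u).$$

The second lemma shows that the pool usually contains a suitable mixture.

**Lemma 2.** *Under the assumptions of Theorem 1, with probability at least $3/4$ over the pool, some $u\in\Delta^M$ satisfies $f(\boldsymbol\lambda-\boldsymbol\mu(u))\le-\delta/2$.*

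The third lemma shows that the leader usually competes with that mixture.

**Lemma 3.** *Condition also on the pool, and fix $u\in\Delta^M$. With probability at least $3/4$, we have ${\rm Reg}_s(u)\le\Lambda/2$ for all $s\le L$.*

Constant success probabilities suffice, because the alarm limits the damage of a failed epoch. This keeps the leading term free of logarithms.

## 5 Conclusions

When a fraction $\rho$ of the profiles is good with margin $\delta$, the QoS regret is governed by the cost of finding a good profile times the number of good profiles that must be mixed. Our bounds match in the ranges given in Section 6.2.

Several questions remain. We do not know the optimal dependence on the diameter, or whether the logarithm in Theorem 3 is needed. Theorem 2 concerns all deep instances, so the smaller class covered by [1] might admit a better rate. The same is true of the average agent under independent noise. Finally, we have not treated the time-varying graphs of [1, Theorem 3].

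## 6 Scalability in the Depth and the Number of Agents

### 6.1 Comparison with the earlier bound

In [1], the epoch length is $E$ and the random subset has about $S_0\log E$ profiles. Let $\rho_0$ be the minimum over $\boldsymbol\alpha\in\Delta^N$ of the fraction of profiles that maximize $\langle\boldsymbol\alpha,\boldsymbol\mu(\boldsymbol a)\rangle$ to within $E^{-1/2}\log E$. Theorem 2 of [1] assumes

$$\varepsilon_E=\frac{33(S_0+1)\log E}{\sqrt E}+\frac{2d}E+E^{-S_0\rho_0}<\delta_0 .$$

For certain weights $\boldsymbol b$, it bounds the time average of $\sum_nb_n\mathbb E\{R_n(t)\}$ by a quantity of order $E/(\delta_0-\varepsilon_E)$. It also gives $\mathbb E\{R_n(t)\}=O(\sqrt{Et})$.

Suppose $\delta_0\le1/2$. The third term of $\varepsilon_E$ forces $S_0\log E=\Omega(1/\rho_0)$. The first then forces $E=\Omega(\rho_0^{-2}\delta_0^{-2})$, and the second forces $E>2d/\delta_0$. So that bound is $\Omega(\rho_0^{-2}\delta_0^{-3}+d\delta_0^{-2})$ for every tuning.

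The same assumption gives $E^{-1/2}\log E<\delta_0/33$, so $\boldsymbol\lambda$ is $(\rho_0,\frac{32}{33}\delta_0)$-deep. Theorem 1 therefore applies, with any weights. It divides the first term by a factor of order at least

$$\frac1{\rho_0}\max\Big\{1,\frac1{N\delta_0^2}\Big\},$$

and replaces the second by $d\ln M_1/\delta_0$. It also replaces the time average by a supremum over time. By (4), $\mathbb E\{R_n(t)\}$ tends to zero exponentially fast.

### 6.2 When the bounds match

Let $\rho$ and $\delta$ be as in Theorem 2, and suppose $d\ln M_h=O(M_h)$ for the relevant $h$. Since $d<N$, this holds on every connected graph if $N\le\delta^{-2}$ and $\rho\le1/\ln N$. Then the minimax value of $\mathcal R_{\rm avg}$ over $(\rho,\delta)$-deep instances is

$$\Theta\Big(\frac1\delta\min\Big\{K^N,\frac N\rho,\frac1{\rho\delta^2}\Big\}\Big).$$

For $\mathcal R_{\max}$, the two theorems match up to a constant if $N\le\delta^{-2}$ or $N\ge\delta^{-3}$. In between they differ by a factor $O(\ln(1/\delta))$.

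## 7 Proof of Lemma 1

Let $\boldsymbol x_s=\boldsymbol\lambda-\boldsymbol r(T+s)$, $\ \boldsymbol X_s=\sum_{k\le s}\boldsymbol x_k$ and $\bar{\boldsymbol x}_s=\boldsymbol X_s/(L+s)$. By definition,

$$F_s=\frac1{\theta_s}\ln\sum_n\pi_ne^{\theta_sX_{s,n}}=(L+s)f(\bar{\boldsymbol x}_s),\qquad\boldsymbol w(s)=\nabla f(\bar{\boldsymbol x}_s).$$

Replacing $\theta_s$ by $\theta$ in the first expression gives $\Psi(\boldsymbol Z(T+s))-\Psi(\boldsymbol Z(T))$. That expression is nondecreasing in the rate, by the power mean inequality, and $\theta_s\ge\theta$. This proves the first inequality.

The box $\prod_n[\lambda_n-1,\lambda_n]$ contains $\boldsymbol 0$ and every $\boldsymbol x_k$, so it contains $\bar{\boldsymbol x}_s$. Hence $\|\boldsymbol x_{s+1}-\bar{\boldsymbol x}_s\|_\infty\le1$. By Hoeffding's lemma, for every $\boldsymbol v$,

$$f(\bar{\boldsymbol x}_s+\boldsymbol v)-f(\bar{\boldsymbol x}_s)=\frac1\kappa\ln\sum_nw_n(s)e^{\kappa v_n}\le\langle\boldsymbol w(s),\boldsymbol v\rangle+\frac\kappa2\|\boldsymbol v\|_\infty^2 .\tag{5}$$

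Let $\boldsymbol y=\boldsymbol\lambda-\boldsymbol\mu(u)$. Then

$$\begin{aligned}F_{s+1}-F_s&\underset{(a)}\le f(\bar{\boldsymbol x}_s)+\langle\boldsymbol w(s),\boldsymbol x_{s+1}-\bar{\boldsymbol x}_s\rangle+\frac\kappa{2(L+s+1)}\\&\underset{(b)}\le f(\boldsymbol y)+\langle\boldsymbol w(s),\boldsymbol x_{s+1}-\boldsymbol y\rangle+\theta\\&=f(\boldsymbol y)+\ell_{s+1}-\langle u,\bar\ell_{s+1}\rangle+\theta,\end{aligned}$$

where (a) is (5) with $\boldsymbol v=\bar{\boldsymbol x}_{s+1}-\bar{\boldsymbol x}_s=(\boldsymbol x_{s+1}-\bar{\boldsymbol x}_s)/(L+s+1)$, and (b) uses the convexity of $f$ and $\kappa=2\theta L$. Summing from $F_0=0$ finishes the proof. ∎

## 8 Proof of Lemma 2

Write $\boldsymbol v(\cdot)=\boldsymbol\mu(\cdot)-\boldsymbol\lambda$. Let $\mathcal P$ be the compact convex set of distributions with $p(\boldsymbol a)\le1/(\rho K^N)$ for all $\boldsymbol a$. For each $\boldsymbol\alpha$, the uniform distribution on the profiles in Definition 2 lies in $\mathcal P$. By the minimax theorem, there is $p^*\in\mathcal P$ with

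$$v_n(p^*)\ge\delta\quad\text{for all }n.\tag{6}$$

If $M=K^N$, take $u=p^*$. Otherwise the pool is i.i.d. uniform, and one of the next two cases applies.

### 8.1 The case $M\ge16N/\rho$

Add one more independent uniform profile $\boldsymbol a^{M+1}$, and write $[k]=\{1,\dots,k\}$. Define

$$C_i=\{\boldsymbol\alpha\in\Delta^N:\langle\boldsymbol\alpha,\boldsymbol v(\boldsymbol a^i)\rangle\le\delta/2\},\qquad C_I=\bigcap_{i\in I}C_i .$$

If $C_I\neq\emptyset$, let $\boldsymbol\alpha_I$ be its unique point of minimal Euclidean norm. Call $i\in[M+1]$ *critical* if $C_{[M+1]\setminus\{i\}}\ne\emptyset$ and $\boldsymbol\alpha_{[M+1]\setminus\{i\}}\notin C_i$.

We claim that at most $N$ indices are critical. Since $\Delta^N$ has dimension $N-1$, Helly's theorem says that a finite family of convex subsets with empty intersection has at most $N$ members with empty intersection.

- If $C_{[M+1]}=\emptyset$, then $C_I=\emptyset$ for some $|I|\le N$. No index outside $I$ is critical.
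- Otherwise, apply Helly's theorem to the sets $C_i$ together with $O=\{\boldsymbol\alpha\in\Delta^N:\|\boldsymbol\alpha\|_2<\|\boldsymbol\alpha_{[M+1]}\|_2\}$. This gives $|I|\le N$ with $C_I\cap O=\emptyset$. For $i\notin I$, uniqueness gives $\boldsymbol\alpha_{[M+1]\setminus\{i\}}=\boldsymbol\alpha_{[M+1]}\in C_i$, so $i$ is not critical.

It follows that

$$\rho\,\mathbb P(C_{[M]}\ne\emptyset)\underset{(a)}\le\mathbb P(M+1\text{ is critical})\underset{(b)}\le\frac N{M+1},$$

where (a) applies Definition 2 to $\boldsymbol\alpha_{[M]}$, and (b) uses exchangeability. Hence $C_{[M]}=\emptyset$ with probability at least $15/16$. On this event, every $\boldsymbol\alpha$ has some $i\le M$ with $\langle\boldsymbol\alpha,\boldsymbol v(\boldsymbol a^i)\rangle>\delta/2$. The minimax theorem gives $u$ with $v_n(u)\ge\delta/2$ for all $n$, so $f(-\boldsymbol v(u))\le-\delta/2$.

### 8.2 The case $M\ge16h/(\rho\delta^2)$

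For the analysis only, mark each $\boldsymbol a^i$ independently with probability $\rho K^Np^*(\boldsymbol a^i)\le1$. The number $k$ of marks is ${\rm Binomial}(M,\rho)$. Given the marked positions, the marked profiles are i.i.d. with law $p^*$.

By Chernoff's bound, $k\ge\rho M/2\ge\kappa/\delta$ except with probability $e^{-\rho M/8}\le e^{-2}$. Condition on marked positions for which this holds, and let $u$ be uniform on them. Hoeffding's lemma and (6) give

$$\mathbb E\Big\{\sum_n\pi_ne^{-\kappa v_n(u)}\Big\}\le e^{-\kappa\delta+\kappa^2/(8k)}\le e^{-7\kappa\delta/8}=e^{-7h}.$$

By Markov's inequality, the sum is at most $e^{-4h}=e^{-\kappa\delta/2}$ except with probability $e^{-3}$. Since $e^{-2}+e^{-3}<1/4$, the lemma follows. ∎

## 9 Proof of Lemma 3

Let $\mathcal H_{s-1}$ contain the pool, and the indices and rewards of the steps before $s$. Although $I_s$ is drawn ahead of time, it does not affect these. So for a step $s$ in frame $j$, the vectors $q_j$ and $\bar\ell_s$ are $\mathcal H_{s-1}$-measurable, and

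$$\mathbb E\{\ell_s1_{\{I_s=i\}}\mid\mathcal H_{s-1}\}=q_j(i)\bar\ell_s(i).\tag{7}$$

### 9.1 A pathwise bound

Let $V(z)=\min_{q\in\Delta^M}\{H(q)+\langle q,z\rangle\}$, with minimizer $q$. This minimizer is interior, because $\varphi'(0^+)=-\infty$. Let $D_\varphi$ be the Bregman divergence of $\varphi$. For $z'\ge0$ and any $q'\in\Delta^M$, first-order optimality gives

$$H(q')+\langle q',z+z'\rangle= V(z)+\langle q,z'\rangle+\sum_i\Big[(q'(i)-q(i))z'(i)+D_\varphi(q'(i),q(i))\Big].$$

A bracket is nonnegative if $q'(i)\ge q(i)$. Otherwise $D_\varphi(q'(i),q(i))\ge\frac12\varphi''(q(i))(q'(i)-q(i))^2$, because $\varphi''$ is decreasing. In both cases the bracket is at least $-z'(i)^2/(2\varphi''(q(i)))$.

Telescope this bound separately over the even and the odd frames, and use $V(z)\le H(u)+\langle u,z\rangle$. For every $J\le L/D$ we obtain

$$\sum_{j\le J}\langle q_j-u,\hat c_j\rangle\le2(\max H-\min H)+\sum_{j\le J}\sum_i\frac{\hat c_j(i)^2}{2\varphi''(q_j(i))}.$$

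Here $\max H-\min H\le4\sqrt{ML}+\sqrt{LD\ln M}$. Also, $\ell_s=\langle q_j,\hat\ell_s\rangle+\zeta\sum_i\hat\ell_s(i)$ in frame $j$. So whenever $s$ ends a frame,

$${\rm Reg}_s(u)\le8\sqrt{ML}+2\sqrt{LD\ln M}+\Gamma+\sum_{k\le s}\langle u,\hat\ell_k-\bar\ell_k\rangle,\tag{8}$$

where

$$\Gamma=\sum_{j\le L/D}\sum_i\frac{\hat c_j(i)^2}{2\varphi''(q_j(i))}+\zeta\sum_{k\le L}\sum_i\hat\ell_k(i)\ \ge0 .$$

### 9.2 The two random terms

Given the past, the number of plays of index $i$ in frame $j$ is ${\rm Binomial}(D,q_j(i))$. So the conditional mean of $\hat c_j(i)^2$ is at most $D/q_j(i)+D^2$. Moreover,

$$\varphi''(x)=\sqrt L\,x^{-3/2}+\sqrt{LD/\ln M}\;x^{-1}.$$

Use the first summand against $D/q_j(i)$ and the second against $D^2$. With $\sum_i\sqrt{q_j(i)}\le\sqrt M$ and $\mathbb E\{\sum_i\hat\ell_k(i)\}\le M$, this gives

$$\mathbb E\{\Gamma\}\le\tfrac32\sqrt{ML}+\tfrac12\sqrt{LD\ln M}.$$

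By Markov's inequality, $\Gamma\le12\sqrt{ML}+4\sqrt{LD\ln M}$ except with probability $1/8$.

Next, let $z=\zeta\ell_k1_{\{I_k=i\}}/q_j(i)$ for a step $k$ in frame $j$. Since $\ell_k\le1$, we have $\zeta\hat\ell_k(i)\le z/(1+z)\le\ln(1+z)$. Jensen's inequality and (7) give

$$\mathbb E\{e^{\zeta\langle u,\hat\ell_k\rangle}\mid\mathcal H_{k-1}\}\le1+\zeta\langle u,\bar\ell_k\rangle\le e^{\zeta\langle u,\bar\ell_k\rangle}.$$

By Ville's maximal inequality for nonnegative supermartingales, the last sum in (8) stays below $(\ln8)\sqrt{ML}$ for all $s$, except with probability $1/8$.

### 9.3 Concluding the proof

An incomplete frame adds at most $D\le\sqrt{LW}$. So with probability at least $3/4$, for all $s\le L$,

$${\rm Reg}_s(u)\le(20+\ln8)\sqrt{ML}+6\sqrt{LD\ln M}+D\underset{(a)}\le24\sqrt{LW}\underset{(b)}\le\frac\Lambda2,$$

where (a) is the Cauchy–Schwarz inequality, and (b) uses $W\le2^{-20}\delta^2L$. ∎

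## 10 Proof of Theorem 1

Let epoch $e\ge0$ start after turn $T_e$, where $T_0=D$, and let $\Psi_e=\Psi(\boldsymbol Z(T_e))$. The function $\Psi(\boldsymbol Z(t))$ starts at zero and grows by at most one per turn. In particular, it is at most $\Lambda$ up to turn $T_0$.

### 10.1 No epoch does much harm

By Lemma 1, $\Psi(\boldsymbol Z(T_e+s))\le\Psi_e+\Lambda$ at all steps before the first one with $F_s>\Lambda$. The epoch has at most $2D\le\Lambda$ further steps. Hence, for any game,

$$\Psi(\boldsymbol Z(t))\le\Psi_e+2\Lambda\quad\text{for }T_e\le t\le T_{e+1}.\tag{9}$$

### 10.2 Half of the epochs make progress

Apply Lemma 3 to the mixture from Lemma 2. With conditional probability at least $9/16$, both lemmas succeed. Then Lemma 1 and (2) give

$$F_s\le-\delta s/2+\theta L+\Lambda/2\le-\delta s/2+\Lambda\quad\text{for all }s\le L.$$

So no alarm is raised, and $\Psi_{e+1}-\Psi_e\le F_L\le-7\Lambda$. Let $S_e=\exp(\Psi_e/(4\Lambda))$. Together with (9),

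$$\mathbb E\{S_{e+1}\mid\text{history up to }T_e\}\le\Big(\tfrac12e^{1/2}+\tfrac12e^{-7/4}\Big)S_e\le0.92\,S_e .\tag{10}$$

### 10.3 From the Lyapunov function to the QoS regrets

Let $Y=\sup_e\ln(S_e/S_0)$. Ville's inequality gives $\mathbb P(Y>x)\le e^{-x}$. By (9), $\Psi(\boldsymbol Z(t))\le\Lambda(3+4Y)$ for all $t$. For every $\boldsymbol z$,

$$z_n\le\Psi(\boldsymbol z)+\frac1\theta\ln\frac1{b_n},\qquad\sum_nb_nz_n^+\le\frac1\theta\sum_nb_n\ln(1+e^{\theta z_n})\le\Psi(\boldsymbol z)^++\frac{\ln2}\theta,\tag{11}$$

where the last step is Jensen's inequality. Since $1/\theta=4\Lambda/h$, this proves (3). The bounds on $\mathcal R_{\rm avg}$ and $\mathcal R_{\max}$ follow from $\mathbb E\{Y\}\le1$ and (2).

The bound (4) is trivial for $t\le2L$. Otherwise, every turn $t'\ge t$ lies in an epoch $e\ge e_0=\lceil t/L\rceil-2$. If $R_n(t')>0$, then (9) and (11) give $S_e>e^{-1/2}b_n^{1/h}$. By (10), $\mathbb E\{S_{e_0}\}\le e^{1/4}\,0.92^{e_0}$. Ville's inequality, started at $e_0$, bounds the probability in (4) by

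$$e^{3/4}b_n^{-1/h}\,0.92^{t/L-2}\le3b_n^{-1/h}e^{-t/(13L)}.\qquad∎$$

## 11 Proof of Theorem 2

### 11.1 Proof sketch

We split the profiles into $m$ types and hide one special class in each type. Some agents lose $\delta$ per turn unless a special class is played, and locating one takes about $1/(\rho\delta^2)$ turns. The other agents lose whenever play concentrates on a small fraction of the types. So a constant fraction of the $m$ search problems must be solved, at a total cost of order $m/(\rho\delta)$. The difficulty is to punish concentration while keeping $\boldsymbol\lambda$ deep.

### 11.2 A matrix that is deep but punishes concentration

We use three known results, in which $C_V$ and $C_S$ are absolute constants.

- **Uniform convergence** [16, Theorem 8.3.23]. For $n$ i.i.d. points in $\mathbb R^m$, the expected largest gap between empirical and true probabilities of closed halfspaces is at most $C_V\sqrt{(m+1)/n}$.
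- **Spencer's theorem** [17]. If $U\in\{\pm1\}^{n\times k}$ and $n\ge k$, some $\boldsymbol\varepsilon\in\{\pm1\}^k$ has $\|U\boldsymbol\varepsilon\|_\infty\le C_S\sqrt{k\ln(2n/k)}$.
- **The Sauer–Shelah lemma** [16, Section 8.3]. A subset of $\{\pm1\}^k$ that shatters no $k'$ coordinates has at most $\sum_{i<k'}\binom ki$ elements.

**Lemma 4.** *There are absolute constants $A\ge1$ and $A_1\in\mathbb N$ with the following property. Let $h,g,Q$ be positive integers, with $Q$ a multiple of $100$. Put $m=Qhg$, $\ N_1=A_1m\,484^h$ and $\gamma=A\sqrt{h/m}$. Then some $U\in\{\pm1\}^{N_1\times m}$ satisfies:*

1. *For every $\boldsymbol\alpha\in\Delta^{N_1}$, at least $m/100$ columns $j$ have $(\boldsymbol\alpha^\top U)_j\ge-\gamma$.*
2. *For every $\boldsymbol x\in\mathbb R^m$ and $S\subseteq[m]$ with $|S|=hg$, at least a fraction $\frac12 22^{-h}$ of the rows $n$ have $(U\boldsymbol x)_n\le-\|\boldsymbol x_S\|_1/(2\sqrt g)$.*

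*Proof.* We first obtain Property 2, using the block splitting familiar from Montgomery-Smith [18]. Let $\boldsymbol\xi$ be a uniform sign vector, and split $S$ into $h$ groups of size $g$.

For a group $P$, the sum $\langle\boldsymbol\xi_P,\boldsymbol x_P\rangle$ has second moment $\|\boldsymbol x_P\|_2^2$ and fourth moment at most $3\|\boldsymbol x_P\|_2^4$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$ it is at most $-\|\boldsymbol x_P\|_2/2\le-\|\boldsymbol x_P\|_1/(2\sqrt g)$. The coordinates outside $S$ contribute a nonpositive amount with probability at least $1/2$. By independence,

$$\mathbb P\big(\langle\boldsymbol\xi,\boldsymbol x\rangle\le-\|\boldsymbol x_S\|_1/(2\sqrt g)\big)\ge\tfrac12(3/32)^h\ge22^{-h}.$$

Take $A_1\ge8C_V^2$ and draw $N_1$ independent rows distributed as $\boldsymbol\xi$. By uniform convergence, some realization $U$ matches all halfspace probabilities to within $\frac1222^{-h}$. This $U$ has Property 2, and so does $U\,{\rm diag}(\boldsymbol\varepsilon)$ for every sign vector $\boldsymbol\varepsilon$.

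We now choose $\boldsymbol\varepsilon$ to obtain Property 1. Set $A=\max\{1,2C_S\sqrt{\ln(3872A_1)}\}$. By Spencer's theorem, every set $I'$ of $m/4$ columns has a signing $\boldsymbol\varepsilon'$ with $\|U_{I'}\boldsymbol\varepsilon'\|_\infty\le\gamma m/4$.

For a set $I$ of $0.99m$ columns, let $\mathcal E_I$ consist of the patterns $\boldsymbol\varepsilon\in\{\pm1\}^I$ for which some $\boldsymbol\alpha\in\Delta^{N_1}$ has $\varepsilon_j(\boldsymbol\alpha^\top U)_j<-\gamma$ for all $j\in I$. Suppose $\mathcal E_I$ shattered a set $I'$ of size $m/4$. Then some pattern would extend $\boldsymbol\varepsilon'$, giving $\boldsymbol\alpha^\top U_{I'}\boldsymbol\varepsilon'<-\gamma m/4$. This is impossible, so $|\mathcal E_I|\le\sum_{i<m/4}\binom mi\le2^{0.82m}$.

If $U\,{\rm diag}(\boldsymbol\varepsilon)$ violates Property 1, then $\boldsymbol\varepsilon_I\in\mathcal E_I$ for some $I$. The number of such $\boldsymbol\varepsilon$ is at most

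$$\binom m{m/100}2^{m/100}\,2^{0.82m}\le2^{0.92m}<2^m .$$

So some $\boldsymbol\varepsilon$ gives both properties. ∎

### 11.3 The games

Fix $Q$ to be an absolute constant that is a multiple of $100$ and satisfies $\sqrt Q\ge24A$. Let

$$J=\Big\lfloor\frac1{200\rho}\Big\rfloor,\qquad\tau=\Big\lfloor\frac J{6(32Q)^2\delta^2}\Big\rfloor .$$

For small enough $c$, we have $\delta\le1/8$, $\ J\ge32Q$, $\ \tau\geq1$ and $\tau=\Omega(1/(\rho\delta^2))$. Suppose that $h,g\ge1$ satisfy

$$g\le\frac1{16Q\delta^2},\qquad N_1\le\frac N2,\qquad m\le\rho K^N.\tag{12}$$

Partition the profiles into $mJ\le K^N$ classes $(j,i)\in[m]\times[J]$, each of size at least $K^N/(2mJ)$. We call $j$ the *type*. In each type, choose one *special* class uniformly and independently. There are two kinds of agents.

- **Row agents.** Each row $n$ of $U$ is assigned to $\lfloor N/(2N_1)\rfloor$ agents. On type $j$ they receive the deterministic reward $\frac12+2\delta+\frac\delta\gamma U_{nj}$. This lies in $[0,1]$, since $\delta/\gamma\le\delta\sqrt{Qg}\le1/4$. There are between $N/4$ and $N/2$ row agents.
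- **Noisy agents.** All other agents receive one common Bernoulli reward. Its mean is $\frac12+\delta$ on special classes and $\frac12-\delta$ elsewhere.

To check depth, fix a weighting of the agents. By Property 1, there are $m/100$ types on which the weighted mean reward of the row agents is at least $\frac12+\delta$. (If the row agents have zero weight, every type will do.) On the special classes of these types, the noisy agents also have mean $\frac12+\delta$. These classes contain a fraction at least $1/(200J)\ge\rho$ of the profiles. So $\boldsymbol\lambda$ is $(\rho,\delta)$-deep for every choice of special classes.

### 11.4 Special classes are hard to find

Let $t=hg\tau=m\tau/Q$. Let $V_j$ count the special plays among the first $\tau$ plays of type $j$ that occur by turn $t$.

Fix the special classes of the other types. Let $\mathbb P_i$ be the law of the history when $(j,i)$ is special, and let $\mathbb P_0$ be its law when type $j$ has no special class. Stop the history at the $\tau$-th play of type $j$, or at turn $t$ if that comes first. Let $n_i$ be the number of plays of $(j,i)$ in the stopped history.

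By the chain rule for relative entropy, the stopped laws satisfy

$${\rm KL}(\mathbb P_0\|\mathbb P_i)=\mathbb E_0\{n_i\}\cdot2\delta\ln\frac{1+2\delta}{1-2\delta}\le12\delta^2\,\mathbb E_0\{n_i\}.$$

Therefore

$$\frac1J\sum_i\mathbb E_i\{n_i\}\underset{(a)}\le\frac1J\sum_i\Big(\mathbb E_0\{n_i\}+\tau\sqrt{6\delta^2\mathbb E_0\{n_i\}}\Big)\underset{(b)}\le\frac\tau J+\tau\sqrt{\frac{6\delta^2\tau}J}\le\frac\tau{16Q},\tag{13}$$

where (a) is Pinsker's inequality, and (b) uses Jensen's inequality and $\sum_in_i\le\tau$. Averaging over all the special classes and summing over $j$ gives $\sum_j\mathbb E\{V_j\}\le t/16$.

### 11.5 One kind of agent must suffer

Let $x_j$ be the number of plays of type $j$ by turn $t$, and let $S$ be the $hg$ most played types. Every type outside $S$ is played at most $t/(hg)=\tau$ times. So the total number $V$ of special plays satisfies $V\le\|\boldsymbol x_S\|_1+\sum_jV_j$.

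**Case 1:** $\mathbb P(\|\boldsymbol x_S\|_1\ge t/4)\le1/16$. Then $\mathbb E\{V\}\le t/4+t/16+t/16=3t/8$. Every noisy agent has

$$\mathbb E\{R_n(t)\}\ge\mathbb E\{Z_n(t)\}=\delta(t-2\mathbb E\{V\})\ge\delta t/4 .$$

**Case 2:** $\mathbb P(\|\boldsymbol x_S\|_1\ge t/4)>1/16$. On this event, by Property 2, a fraction at least $\frac1222^{-h}$ of the row agents have

$$Z_n(t)=-2\delta t-\frac\delta\gamma(U\boldsymbol x)_n\ge\delta t\Big(-2+\frac{\sqrt Q}{8A}\Big)\ge\delta t .$$

In both cases $\mathbb E\{\max_nR_n(t)\}\ge\delta t/16$. If $h=1$, then also $\frac1N\sum_n\mathbb E\{R_n(t)\}\ge\delta t/(16\cdot176)$. These bounds hold on average over the special classes, so each holds for some fixed choice. Finally,

$$\delta t=\Omega\Big(\frac m{\rho\delta}\Big).\tag{14}$$

### 11.6 Choosing the parameters

Let $c_1=1/(2904A_1Q)$.

For (a), take $h=1$ and $g=\lfloor c_1\min\{\rho K^N,N,\delta^{-2}\}\rfloor$. If $g\ge1$, then (12) holds, and (14) is the claim.

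If $g=0$, the claimed bound is $O(1/(\rho\delta))$. Use one type with $J\le K^N$ classes, and only noisy agents. The special class holds a fraction at least $1/(2J)\ge\rho$ of the profiles. At $t=\tau$, (13) gives $\mathbb E\{R_n(t)\}\ge\delta\tau/2=\Omega(1/(\rho\delta))$.

For (b), take

$$g=\lfloor c_1/\delta^2\rfloor,\qquad h=\Big\lfloor\min\Big\{\tfrac18\ln(2+N\delta^2),\ \rho K^N\delta^2\Big\}\Big\rfloor .$$

For small $c$ we have $g\ge1$. If $h=0$, the minimum in (b) is at most eight times the minimum in (a), and the games for (a) suffice.

If $h\ge1$, then $N\delta^2\ge1$ and $h\,484^h\le e^{8h}\le3N\delta^2$. So (12) holds. Also $m=\Omega(\min\{\rho K^N,\delta^{-2}\ln(2+N\delta^2)\})$, and (14) gives (b).

The argument for the maximum uses only one noisy agent. In (b) we can therefore give the other noisy agents the constant reward $1$, which preserves depth. ∎

## 12 Unknown Depth and Margin

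The alarm makes Algorithm 1 safe even with wrong inputs, so the agents can try inputs in order of their cost. This is in the spirit of the universal restarts of Luby, Sinclair and Zuckerman [19].

> **Algorithm 2.** Fix $h$ and $b_n=1/N$. For levels $j=1,2,\dots$ and $l=0,\dots,j$, run the following trial.
>
> 1. Let $\delta'=2^{-l}$. Let $M'$ be the largest integer in $[\max\{4,h\},K^N]$ with $2^l(M'+D\ln M')\le2^j$. Skip the trial if there is none.
> 2. Run Algorithm 1 with inputs $\delta'$ and $M'$, counting deficits from the start of the trial. Let $\Lambda'$ be the resulting value in (1).
> 3. If an epoch starts with $\Psi>6\Lambda'$, abandon the trial after the first frame of that epoch.

The leader can check Step 3 in time, since $\Omega(0)=e^{\theta\Psi(\boldsymbol Z(T))}$ is in the epoch's first report. One more flag announces a new trial.

**Theorem 3.** *Algorithm 2 uses neither $\rho$ nor $\delta$. Simultaneously for all $(\rho,\delta)$ for which $\boldsymbol\lambda$ is $(\rho,\delta)$-deep, it achieves $\mathcal R_{\rm avg}=O(B_1\ln B_1)$ when $h=1$, and $\mathcal R_{\max}=O(B_h\ln B_h)$ when $h=1+\ln N$. In particular, these quantities are finite whenever $\delta_0>0$.*

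### 12.1 Proof of Theorem 3

By (9), which holds for any inputs, $\Psi\le8\Lambda'+D\le9\Lambda'$ throughout a trial. Positive parts are subadditive. So by (11), a trial adds at most $13\Lambda'$ to the average regret when $h=1$, and to the maximal regret when $h=1+\ln N$.

At level $j$ we have $\Lambda'\le2^{17}2^j$ by (2). Hence the initial $D$ turns and all trials up to level $j$ together contribute $O(D+j2^j)$.

Let $l^*=\lceil\log_2(1/\delta)\rceil$ and $M^*=M_h(\rho,2^{-l^*})\le4M_h(\rho,\delta)$. Let $j^*$ be minimal with $2^{j^*}\ge2^{l^*}(M^*+D\ln M^*)$. Then $2^{j^*}=O(B_h)$.

For every $j\ge j^*$, trial $(j,l^*)$ has $\delta'\le\delta$ and $M'\ge M^*$, so (10) holds in it. This trial starts with $\Psi=0$. By Ville's inequality, it is ever abandoned with conditional probability at most $e^{-3/2}<1/4$.

Thus level $j^*+i$ is reached with probability at most $4^{-i}$. The expected total contribution is

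$$O\Big(D+\sum_{i\ge0}4^{-i}(j^*+i)2^{j^*+i}\Big)=O(j^*2^{j^*})=O(B_h\ln B_h).\qquad∎$$
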